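# Offline Opponent Modeling from Short Matches: How Training Length Determines Long-Horizon Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Opponent Modeling (OOM) trains a model on short contexts and then deploys it for thousands of episodes. We ask what training matches of length $m$ reveal about adaptation over $T\gg m$ episodes when opponents cannot be linked across matches. Let $r=\lfloor m/2\rfloor$.

Our first result assumes deterministic response labels at decision points that are sampled independently of the opponent and cover those met in play. It turns a sufficiently accurate frozen model with context length $m$ into a learner for any unknown game with horizon $H$ and $A$ actions. Against an opponent that changes adaptively, its external regret is $\widetilde O(\sqrt{A^H rK^{1/r}T})$ relative to every response of population mass at least $1/K$. The population is otherwise arbitrary.

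Our second result uses ordinary replays. It assumes known rules, coverage, and a population of rank at most $K$ from a given class, and obtains the same dependence on $K$ and $T$ by posterior sampling.

In both settings, matches of length $O(\log K)$ suffice for regret $\sqrt T\,\mathrm{polylog}(K,T)$, up to game-dependent factors. Identifying $K$ opponents can require length $2K-1$. We prove that the exponent $1/r$ is optimal, and that regret can be linear if both independence and low rank are dropped. The procedures require statistical precision exponentially small in $r$ and are not computationally efficient.

## 1 Introduction

An agent that studies replays should adapt faster when it meets a new opponent. Jing et al. (2024) formalized this goal as **Offline Opponent Modeling (OOM)** and proposed Transformer Against Opponent (TAO). They related an idealized TAO to Posterior Sampling in Opponent Modeling (PSOM) and studied its convergence against a fixed training opponent. They left changing opponents and the choice of context size for future work.

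Their setup contains a large gap between training and deployment. TAO's generative loss sees two trajectories of one opponent, and its response loss sees a context of five. Testing lasts 2,500 episodes. Public replays have a similar gap, since they often show many anonymous players for a few episodes each. This raises a basic question: *how long must a training match be to teach adaptation over a much longer horizon?*

Neither standard approach gives a satisfactory answer. Restarting posterior sampling every $m$ episodes gives a regret bound of order $T\sqrt{\log K/m}$ for $K$ opponents, which is linear in $T$. Recovering the opponents first can require $m=2K-1$ (Rabani et al., 2014; Vandermeulen & Scott, 2019).

We show that the relevant quantity is

$$K_r:=rK^{1/r},\qquad 1\le r\le m/2 .$$

It equals $K$ for pairs of episodes and falls to $O(\log K)$ at $r=\lceil\log K\rceil$. Our contributions are as follows.

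1. **Changing opponents and arbitrary populations.** With deterministic labels at independently sampled, covering decision points, an accurate frozen model yields regret $\widetilde O(\sqrt{A^HK_rT})$ relative to every response of mass at least $1/K$ (Theorem 3.1).
2. **Unseen opponents from replays.** With known rules, coverage and a population of rank at most $K$, enough short replays determine a synthetic library on which PSOM has regret $\widetilde O(\sqrt{\kappa HK_rT})$ (Theorem 3.2). Here $\kappa$ measures the agent's influence on the opponent's observations. The population may be infinite.
3. **Limits.** The dependence on $K^{1/\lfloor m/2\rfloor}$ is necessary even with unlimited data (Theorem 4.1). Without independence or low rank, regret against a common opponent can be linear (Theorem 4.3).

Appendix A discusses **related work**, including the sources of our tools.

## 2 Problem Formulation

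We consider a finite partially observable stochastic game with horizon $H$. The controlled agent has $A$ actions and an episode return in $[0,1]$. A *decision point* $x\in\mathcal X$ is its history within an episode, and a *response* is a map from decision points to actions. Let $V(\beta,\pi)$ be the expected return of agent policy $\beta$ against opponent policy $\pi$.

In episode $t$ the opponent uses $\pi_t$ and the agent receives $R_t$. For $T\ge2$, the external regret relative to $\beta$ is

$$\mathrm{Reg}_T(\beta)=\mathbb E\sum_{t=1}^T\big(V(\beta,\pi_t)-R_t\big).$$

Against a fixed opponent, regret without a named comparator is measured against a best response.

### 2.1 Offline Opponent Modeling from Short Matches

A *population* $\mu$ is a distribution over pairs of a logged agent policy and an opponent policy. Each match uses one independent draw from $\mu$ and contains $m\ge2$ records. Identities are not recorded. We study two kinds of records.

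**Labelled matches.** The logged policy is a response $f$. A match consists of $(x_j,f(x_j))_{j\le m}$, where the $x_j$ are i.i.d. from a distribution $\nu$ and independent of $f$. This is the labelled history in Eq. (7) of Jing et al. (2024), specialized to deterministic responses and i.i.d. points. In one-step games whose observation is drawn by chance, ordinary play has this form. In longer games it generally requires relabelling.

Let $Q(\cdot\mid x_{1:j})$ be the law of $(f(x_1),\dots,f(x_j))$ under $\mu$. An autoregressive model defines an estimate $\widehat Q(\cdot\mid x_{1:j})$ for each $j\le m$. Its excess cross-entropy is

$$\mathcal E=\mathbb E_{x_{1:m}\sim\nu^m}\,\mathrm{KL}\big(Q(\cdot\mid x_{1:m})\,\|\,\widehat Q(\cdot\mid x_{1:m})\big).$$

**Replay matches.** The logged policy $\beta$ may be randomized and may depend on the opponent. The opponent acts by $\pi(\cdot\mid o)$, where its observation $o$ includes the step number. A match consists of $m$ independent opponent trajectories $(o_1,a_1,\dots,o_H,a_H)\in\mathcal T$, each with law $P_{\beta,\pi}$.

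Let $\omega^{\beta,\pi}(o)$ be the probability that $o$ occurs, and define

$$\kappa(\pi)=\sum_o\max_\beta\omega^{\beta,\pi}(o).$$

This is at most the number of opponent observations. It equals $H$ if the agent cannot affect their distribution.

A population has **$(r,\gamma)$-rank at most $K$** if some subspace $L\subseteq\mathbb R^{\mathcal T^r}$ of dimension at most $K$ satisfies $\mathrm{dist}_1(P_{\beta,\pi}^{\otimes r},L)\le\gamma$ almost surely. Here $\mathrm{dist}_1$ denotes $\ell_1$ distance. Two examples have $\gamma=0$:

- A population of $K$ pairs has rank at most $K$.
- If $P_{\beta,\pi}$ is a polynomial of degree at most $D$ in an $s$-dimensional policy embedding, the rank is at most $(1+rD)^s$.

### 2.2 Rationale behind the Formulation

**Why omit identities?** A loss evaluated on $m$ records of one opponent depends only on their joint law. The anonymous setting therefore describes the information available through such a loss, even if identities were used to assemble its examples.

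**Relationship with offline meta-RL.** An unknown episodic MDP can be treated as an opponent that observes a state and action, then chooses a reward and next state. The remaining rules are known. The replay model thus includes offline meta-RL with few episodes per task.

**Main challenges.** Many populations have the same $m$-record law, so the long-horizon posterior is not determined. Deployment also provides no response labels, and its feedback depends on the agent's actions.

## 3 Adapting Beyond the Training Length

Fix integers $K\ge2$ and $1\le r\le m/2$. Sections 3.1 and 3.2 use labelled matches, and Section 3.3 uses replays.

### 3.1 Prediction Stage: Learning from Short Queries

We first construct a predictor that would learn from labels if they were available. It stores triples $(x_i,a_i,b_i)$, where $a_i$ was the supplied label and $b_i\ne a_i$ was its prediction. Define

$$\phi_i(f)=\mathbf 1\{f(x_i)=a_i\}-\mathbf 1\{f(x_i)=b_i\},\qquad s_n=\sum_{i\le n}\phi_i .$$

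At a new point $x$, the ideal score of action $a$ is

$$\mathbb E_{f\sim\mu}\big[s_n(f)^{2r-1}\,\mathbf 1\{f(x)=a\}\big].\tag{1}$$

This is a multiclass $p$-norm perceptron (Grove et al., 2001; Gentile, 2003) with $p=2r$. The key observation is that **each term in the expansion of (1) involves at most $2r$ decision points**, however many triples are stored.

For each term, list its distinct stored indices chronologically, append $x$, and evaluate the expectation under $\widehat Q$. The predictor maximizes the resulting score, with fixed tie-breaking.

### 3.2 Deployment Stage: Playing without Labels

Following Ben-David et al. (2009), we guess the corrections. An *expert* is a sequence $e=(e_1,\dots,e_T)$. Each entry is either blank or a sequence of $H$ actions, and at most $6K_r$ entries are nonblank. There are at most $(1+A^HT)^{6K_r}$ experts, each with its own copy of the predictor.

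- If $e_t$ is blank, the expert recommends its predictor's current response.
- Otherwise it recommends the action sequence $e_t$. After the episode, it treats $e_t$ as the labels of the decision points actually visited. It stores the first one on which its predictor disagrees, if there is one.

The agent samples an expert from weights $q_t$ and follows it for the episode. Let $\zeta_t$ be the agent's trajectory. Let $\mathbf 1_\beta(\zeta)$ indicate that every action in $\zeta$ agrees with $\beta$, and let $\bar q_t(\zeta)$ be the average of this indicator over the recommendations under $q_t$. Estimate losses by

$$\widehat\ell_t(\beta)=\frac{(1-R_t)\,\mathbf 1_\beta(\zeta_t)}{\bar q_t(\zeta_t)}.\tag{2}$$

The weights start uniform and are updated exponentially, as in Exp4 (Auer et al., 2002). The model's parameters never change.

### 3.3 Learning from Replays: A Synthetic Opponent Library

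This procedure takes a finite class $\mathcal M$ of populations and parameters $\gamma,\kappa,c$. Write $Q_\mu=\mathbb E_\mu P_{\beta,\pi}^{\otimes2r}$.

1. Fit $\widehat\mu\in\mathcal M$ to the first $2r$ episodes of each match by minimum-distance estimation. Let $\widehat L$ be a subspace witnessing its rank.
2. Among all pairs with $\kappa(\pi)\le\kappa$ and $\mathrm{dist}_1(P_{\beta,\pi}^{\otimes r},\widehat L)\le5KT\sqrt\gamma$, select a maximal set whose trajectory laws are more than $1/(cHT^2)$ apart in $\ell_1$. Their opponents form the library.
3. Run PSOM on the library with the prior from Lemma B.4. In each episode, sample an opponent from the posterior given all earlier opponent trajectories and play its best response.

If the library is empty or the posterior is undefined, play arbitrarily.

### 3.4 Theoretical Analysis

For $\rho\ge1$, call an opponent **$\rho$-covered** if, whatever the agent does, each $x$ is visited in each episode with conditional probability at most $\rho\nu(x)$ given the earlier episodes. Call a response $\beta$ **$K$-common** if

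$$\mu\Big\{f:\ \nu\{x:f(x)\ne\beta(x)\}\le\frac1{2\rho T^2}\Big\}\ge\frac1K .$$

Every response of mass at least $1/K$ is $K$-common.

**Theorem 3.1** (Changing opponents). *Let $\mu$ be any population in the labelled model, and suppose $\mathcal E\le K^{-2}(4\rho T)^{-4r-2}$. Against every $\rho$-covered opponent, which may choose a history-dependent policy $\pi_t$ based on earlier episodes, the procedure of Section 3.2 satisfies*

$$\mathrm{Reg}_T(\beta)\le\sqrt{12\,A^H\,rK^{1/r}\,T\log(1+A^HT)}+2$$

*for every $K$-common response $\beta$. It needs no knowledge of the dynamics or payoffs.*

If $\nu$ has full support, every opponent is $\rho$-covered for some finite $\rho$. An exact model, as in the consistency assumption of Jing et al. (2024), then gives the guarantee against all opponents.

At $r=\lceil\log K\rceil$, the bound is within a factor $O(\sqrt{\log(A^HT)})$ of the Exp4 bound for an explicit list of $K$ responses. The other responses in the population cannot spoil it.

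The theorem also covers unseen opponents. Suppose the population's responses can be partitioned into $J$ sets of $\nu$-disagreement diameter at most $1/(2\rho T^2)$. Sets of mass below $1/(JT)$ have total mass at most $1/T$. A freshly drawn response is therefore $JT$-common with probability at least $1-1/T$.

**Theorem 3.2** (Unseen opponents from replays). *There is an absolute constant $C_0$ with the following property. Let $c,\kappa\ge1$ and $\gamma=(cHT\log(3|\mathcal T|))^{-C_0r}$. Assume that the rules are known and that:*

1. *$\mu$ and every member of $\mathcal M$ have $(r,\gamma)$-rank at most $K$;*
2. *some $\mu'\in\mathcal M$ has $\|Q_{\mu'}-Q_\mu\|_1\le\gamma$;*
3. *for $\mu$-almost every $(\beta,\pi)$, we have $\kappa(\pi)\le\kappa$ and $\omega^{\beta',\pi}\le c\,\omega^{\beta,\pi}$ for all $\beta'$.*

*Given $N\ge16\gamma^{-2}\log(2T|\mathcal M|)$ matches, the procedure of Section 3.3 has expected regret at most*

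$$C_0\sqrt{\kappa H\,rK^{1/r}\,T}\,\log(cHT)$$

*against a fixed opponent freshly drawn from $\mu$.*

No separation between opponents or minimum weight is required. For the embedding example of Section 2.1, taking $r=\lceil4s\log(2sD)\rceil$ gives $K^{1/r}\le e$. Matches of length $O(s\log(2sD))$ then yield regret $\widetilde O(\sqrt{\kappa HsT})$.

The proofs are in Appendices B.1 and B.2.

## 4 Lower Bounds

### 4.1 Setup

In the game $G_d$, chance draws $i\in[d]$ uniformly and shows it to both players. Each chooses a sign, and the agent earns $1$ if the signs agree. For $\sigma\in\{\pm1\}^d$, opponent $\pi_\sigma$ plays $\sigma_i$ with probability $(1+\Delta)/2$. We take $d\le T$ and $\Delta=\frac14\sqrt{d/T}$. In this game $A=2$ and $H=\rho=\kappa=c=1$.

In all results below, the learner knows the game and the family of possible populations.

### 4.2 Analysis

**Question 1.** *Can a better learner improve the dependence on match length?*

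**Theorem 4.1.** *Let $r=\lfloor m/2\rfloor$. For some $G_d$, there is a finite family of populations, each with at most $K$ opponents and exact best-response logs, with the following property. Every learner given the exact law of both players' moves in a match has, for some population, expected regret at least*

$$\tfrac1{32}\sqrt{T\min\{T,K^{1/r}\}}$$

*against a fresh opponent. Every response in these populations has mass at least $1/K$.*

Both upper bounds apply to these populations with $\min\{r,\lceil\log K\rceil\}$ in place of $r$. When $K^{1/r}\le T$, they are therefore optimal on this class up to factors polylogarithmic in $K$ and $T$.

**Question 2.** *Must the number of replays grow as a higher power of $T$ when $r$ grows?*

**Theorem 4.2.** *For any $m$ and $r\ge1$, the same lower bound holds with $N\le(T/(mK^{1/r}))^{r+1}$ matches if the logged agent instead plays uniformly. This agent is within $\frac18\sqrt{K^{1/r}/T}$ of optimal in each episode.*

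Thus, when $mK^{1/r}\le\sqrt T$, going below this bound can require $T^{\Omega(r)}$ replays.

**Question 3.** *Is it enough that the test opponent is common?*

**Theorem 4.3.** *For every $m\ge2$ and $T$, each case below has a family of populations with the following property. Every learner given the exact match law suffers the stated regret, in some population, against an opponent of mass at least $9^{-m}$.*

1. *In a two-step game with deterministic best-response logs, where the opponent determines the agent's observation, the regret is at least $T/4$.*
2. *In some $G_d$, with only opponent trajectories recorded, the regret is at least $T^{2/3}/17$.*

For $K=9^m$, the bound in Theorem 3.1 would be $O(\sqrt{mT\log T})$ in both games. Part 1 shows that its independence assumption cannot simply be removed. Part 2 shows that large mass cannot replace low rank in Theorem 3.2. It also shows that response labels can improve the exponent of $T$: adding best-response labels to the same populations makes Theorem 3.1 applicable.

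The proofs are in Appendices B.3 and B.4.

## 5 Concluding Remarks

Under either of our data models and its assumptions, matches of length $m$ give regret governed by $K^{1/\lfloor m/2\rfloor}$, and this exponent is optimal. Logarithmic match length supports long-horizon adaptation even when the opponents cannot be identified. With independently sampled response labels, the guarantee extends to arbitrary populations and changing opponents. Appendix C discusses **limitations and future work**.

## A Related Work

**In-context decision making.** Lee et al. (2023), Lin et al. (2024) and Jing et al. (2024) connect supervised pre-training with posterior sampling on contexts covered by training. Mohri et al. (2026) study regret minimization through next-token prediction. Schneider & Vodrahalli (2024) restrict recall during play. We restrict the training length and allow external memory during play.

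**Mixtures from grouped observations.** Rabani et al. (2014) and Vandermeulen & Scott (2019) establish the identification threshold $2K-1$. Chen & Moitra (2019) show that logarithmic-degree moments suffice to learn mixtures of subcubes. Kwon et al. (2022) use moment matching for latent bandits whose training and evaluation episodes have equal length.

**Few samples per task.** Kausik et al. (2024) split short trajectories in two to learn a latent subspace and reduce bandit regret. This is the analogue of our case $r=1$. Aliakbarpour et al. (2024) learn a shared $k$-dimensional representation for classification from $k+2$ examples per task. To our knowledge, the relation between match length and regret across all $m$ has not been established in this literature.

**Polynomial methods.** The closest precedent for Theorem 3.2 is Diakonikolas & Kane (2020). They use moments of degree $2r$ to construct Euclidean covers of size $(2rK/\epsilon)^{O(r^2K^{1/r})}$ in the unit ball. Covering the components without identifying them, and the exponent $1/r$ in that cover, are their ideas. Lemma B.3 gives the $\ell_1$ version we need, using Cauchy projections (Indyk, 2006) and the counting method of Alon et al. (1997).

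**Other tools.** Lemma B.1 is a perturbed form of the usual $p$-norm mistake bound. Our use of it is that an even exponent makes the algorithm computable from short-context queries. Lemma B.4 combines the information ratio (Russo & Van Roy, 2016) with coverability (Xie et al., 2023). The code in Appendix B.3 is the standard BCH construction of limited independence (Alon et al., 1986).

## B Detailed Theoretical Analysis

### B.1 Proof of Theorem 3.1

Put $p=2r$ and $\alpha=\frac12(2K)^{-1/p}$.

**Lemma B.1.** *Let $\phi_1,\dots,\phi_n$ take values in $[-1,1]$, with partial sums $s_j$. Suppose that $\mathbb E_\mu[s_j^{p-1}\phi_{j+1}]\le\alpha^pj^{p-1}$ for $1\le j<n$, and that all the $\phi_j$ equal $1$ on a common set of mass at least $1/(2K)$. Then $n\le6K_r$.*

*Proof.* Let $\|\cdot\|$ be the $L_p(\mu)$ norm. We show by induction that

$$\|s_j\|^2\le(p-1)j+\alpha^2j^2.\tag{3}$$

This holds for $j=0$. If $\|s_j\|\le\alpha j$, then $\|s_{j+1}\|^2\le(\alpha j+1)^2\le\alpha^2j^2+j+1$, which gives (3) for $j+1$.

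Otherwise, use the standard smoothness inequality for $L_p$:

$$\|s_j+\phi_{j+1}\|^2\le\|s_j\|^2+2\|s_j\|^{2-p}\,\mathbb E[s_j^{p-1}\phi_{j+1}]+(p-1)\|\phi_{j+1}\|^2 .$$

The middle term is at most $2(\alpha j)^{2-p}\alpha^pj^{p-1}=2\alpha^2j$, so (3) again follows.

The last hypothesis gives $\|s_n\|^2\ge(2K)^{-2/p}n^2=4\alpha^2n^2$. Hence

$$n\le\frac{p-1}{3\alpha^2}=\tfrac43(2r-1)(2K)^{1/r}\le6K_r.\qquad\square$$

**Step 1: two good events.** The chain rule and Pinsker's inequality give

$$\mathbb E_{\nu^j}\|Q(\cdot\mid x_{1:j})-\widehat Q(\cdot\mid x_{1:j})\|_1\le\sqrt{2\mathcal E}\qquad(j\le p).$$

Call a list *inaccurate* if its error exceeds $\alpha^p$. Fix episodes $t_1<\dots<t_j$. By coverage, the probability that $x_i$ is visited in episode $t_i$ for every $i$ is at most $\rho^j\prod_i\nu(x_i)$.

By Markov's inequality, the expected number of inaccurate lists of at most $p$ points, visited in strictly increasing episodes, is at most

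$$(1+\rho T)^p\alpha^{-p}\sqrt{2\mathcal E}\le2K(4\rho T)^{p}\sqrt{2\mathcal E}\le1/T.$$

Next fix a $K$-common $\beta$. Each $f$ in its defining neighbourhood disagrees with $\beta$ at some visited point with probability at most $1/(2T)$. By Markov's inequality, with probability at least $1-1/T$, responses of total mass at least $1/(2K)$ agree with $\beta$ at every visited point.

Let $\mathcal G$ be the event that this holds and that no inaccurate list is visited. Then $\Pr(\mathcal G^c)\le2/T$.

**Step 2: one expert reproduces the comparator.** Run the predictor in hindsight along the realized episodes. Leave $e_t$ blank if it agrees with $\beta$ at all points visited in episode $t$. Otherwise let $e_t$ list the actions of $\beta$ at those points, and store the first disagreement.

The stored points come from distinct episodes. At the $(j+1)$st stored mistake, the estimated score of the correct action is at most that of the predicted action. The difference of the scores expands into $j^{p-1}$ expectations of functions bounded by $1$. On $\mathcal G$, each is accurate to $\alpha^p$. Therefore $\mathbb E_\mu[s_j^{p-1}\phi_{j+1}]\le\alpha^pj^{p-1}$.

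Every response that agrees with $\beta$ at the visited points has all $\phi_j=1$. Lemma B.1 thus bounds the number of nonblank entries by $6K_r$, so $e$ is an expert. Its recommendations agree with $\beta$ at every visited point, so its estimated losses equal those of $\beta$.

**Step 3: regret.** Condition on the past and on $\pi_t$. Under a response $\beta'$, a trajectory $\zeta$ has probability $\mathbf 1_{\beta'}(\zeta)k_t(\zeta)$. Here $k_t(\zeta)$ is the probability of its observations when its actions are fixed in advance, so $\sum_\zeta k_t(\zeta)=A^H$. The conditional law of the return given $\zeta$ does not depend on $\beta'$.

It follows from (2) that

$$\sum_eq_t(e)\widehat\ell_t(e)=1-R_t,\qquad\mathbb E\,\widehat\ell_t(\beta)\le1-V(\beta,\pi_t),\qquad\mathbb E\sum_eq_t(e)\widehat\ell_t(e)^2\le A^H .$$

Let $E$ be the number of experts and $\eta$ the learning rate. The exponential-weights inequality for nonnegative losses holds on every sample path, so it applies to the hindsight expert. Hence

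$$\sum_t(1-R_t)\le\sum_t\widehat\ell_t(\beta)+\frac{\log E}\eta+\frac\eta2\sum_{t,e}q_t(e)\widehat\ell_t(e)^2+T\,\mathbf 1_{\mathcal G^c}.$$

Take expectations with $\eta=\sqrt{2\log E/(A^HT)}$, and use $\log E\le6K_r\log(1+A^HT)$. $\square$

### B.2 Proof of Theorem 3.2

We need three lemmas. They show that the fitted subspace captures most opponents, that it admits a small library, and that the library has a suitable prior.

**Lemma B.2.** *Suppose $\mu$ and $\widehat\mu$ have $(r,\gamma)$-rank at most $K$, witnessed by $L$ and $\widehat L$, where $\gamma\le1$. If $\|Q_\mu-Q_{\widehat\mu}\|_1\le4\gamma$, then $\mathbb E_\mu\,\mathrm{dist}_1(P^{\otimes r},\widehat L)\le5K\sqrt\gamma$.*

*Proof.* Take an Auerbach basis of the image of $L$ in the quotient $\ell_1/\widehat L$, and extend its coordinate functionals by Hahn–Banach. This gives at most $K$ vectors $g_i$ that annihilate $\widehat L$, have $\|g_i\|_\infty\le1$, and satisfy

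$$\mathrm{dist}_1(u,\widehat L)\le\sum_i|\langle g_i,u\rangle|\qquad(u\in L).$$

For each $i$,

$$\mathbb E_\mu\langle g_i,P^{\otimes r}\rangle^2=\langle g_i\otimes g_i,Q_\mu\rangle\le4\gamma+\mathbb E_{\widehat\mu}\langle g_i,P^{\otimes r}\rangle^2\le5\gamma .$$

Approximating $P^{\otimes r}$ within $\gamma$ by a vector of $L$ bounds the expected distance by $\gamma+K(\gamma+\sqrt{5\gamma})\le5K\sqrt\gamma$. $\square$

**Lemma B.3.** *There is an absolute constant $C_1$ with the following property. Let $0<\delta\le1/2$, $\dim L\le K$, and*

$$\gamma'\le\Big(\frac{\delta}{K_r\log(3|\mathcal T|)}\Big)^{C_1r}.$$

*A family of distributions on $\mathcal T$ that are pairwise at least $\delta$ apart in $\ell_1$, and satisfy $\mathrm{dist}_1(P^{\otimes r},L)\le\gamma'$, has at most $\exp(C_1K_r\log^2(K_r/\delta))$ members.*

*Proof.* Put $d=\lceil2K_r\rceil$, so that $\binom dr\ge(d/r)^r\ge2K$. Suppose there are $2^\ell$ members, where $\ell=\lceil C'K_r\log^2(K_r/\delta)\rceil$ and $C'$ is a large absolute constant. We derive a contradiction. For each member fix a decomposition $P^{\otimes r}=u_P+e_P$ with $u_P\in L$ and $\|e_P\|_1\le\gamma'$.

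*Projection.* Set

$$n=2\ell+4,\quad R=16n,\quad Y=16n|\mathcal T|,\quad G=R+\log(1+Y^2).$$

Draw $f_1,\dots,f_n\in\mathbb R^{\mathcal T}$ with independent standard Cauchy entries. Then $\langle f_i,v\rangle$ is Cauchy with scale $\|v\|_1$. Each of the following events fails with probability at most $1/16$:

- every pair of members satisfies $|\langle f_i,P-P'\rangle|\ge\delta$ for some $i$;
- all entries of the $f_i$ have magnitude at most $Y$.

For the first, each $i$ separates a given pair with probability at least $1/2$. For the second, use the tail bound $\Pr(|f_i(\tau)|>y)\le1/y$. Call the second event $\mathcal F$, and define

$$W(P)=\sum_{i_1<\dots<i_r}\ \sum_{\tau_1,\dots,\tau_r}|e_P(\tau_1,\dots,\tau_r)|\prod_{j\le r}\big(|f_{i_j}(\tau_j)|+R\big).$$

Independence across distinct indices gives $\mathbb E[W(P)\mathbf 1_{\mathcal F}]\le(nG)^r\gamma'$.

Call $P$ *good* if all $|\langle f_i,P\rangle|\le R$ and $W(P)\mathbf 1_{\mathcal F}\le16(nG)^r\gamma'$. Each member is good with probability at least $7/8$. Hence at least half are good with probability at least $3/4$. Fix vectors for which this and both events above hold.

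*Finding a cube.* Divide $[-R,R]$ into $b=\lceil32Rr/\delta\rceil$ equal cells. A *split* consists of an index $i$ and two cells whose centres are at least $\delta/2$ apart. There are at most $U=nb^2$ splits. For any two good members, some split has their $i$th projections in its two cells.

A *box* is a set of splits with distinct indices. A family *shatters* a box if every choice of one cell per split is realized by a member.

We claim that any $(3U)^h$ good members shatter at least $2^h$ boxes. For $h=0$, use the empty box. For $h\ge1$, pair up the members. Some split separates at least $(3U)^{h-1}$ of these disjoint pairs. By induction, the members in each of its two cells shatter at least $2^{h-1}$ boxes, none of which uses that split's index. Every box shattered by both subfamilies extends by that split to a further box shattered by the whole family. This proves the claim.

There are fewer than $U^d$ boxes with fewer than $d$ splits. Since $\log U=O(\log C'+\log(K_r/\delta))$, a sufficiently large $C'$ gives $2^{\ell-1}\ge(3U)^{\lceil d\log_2U\rceil}$. The good members therefore shatter a box with $d$ splits.

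*Bounding the rank.* For each of these splits, subtract the midpoint of the two centres from every entry of $f_i$ and divide by half their distance. Call the result $g_i$, and relabel the indices in order as $1,\dots,d$. For every $\sigma\in\{\pm1\}^d$, some good $P_\sigma$ satisfies

$$|\langle g_i,P_\sigma\rangle-\sigma_i|\le\frac1{8r}\qquad(i\le d).$$

For $I\subseteq[d]$ of size $r$, put $g_I=\bigotimes_{i\in I}g_i$ and $\chi_I(\sigma)=\prod_{i\in I}\sigma_i$. Then

$$|\langle g_I,P_\sigma^{\otimes r}\rangle-\chi_I(\sigma)|\le e^{1/8}-1<\tfrac14,\qquad|\langle g_I,e_{P_\sigma}\rangle|\le16(4nG/\delta)^r\gamma'\le\tfrac14 .$$

The last inequality holds for large $C_1$, because $nG\le(K_r/\delta)^{O(1)}\log(3|\mathcal T|)$.

The matrix $(\langle g_I,u_{P_\sigma}\rangle)_{\sigma,I}$ has rank at most $K$ and is entrywise within $1/2$ of $(\chi_I(\sigma))_{\sigma,I}$. The latter has $\binom dr$ orthogonal columns of squared norm $2^d$. The Eckart–Young theorem gives $\binom dr-K\le\frac14\binom dr$, contradicting $\binom dr\ge2K$. $\square$

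We will use the following coupling. For any agent policy $\beta$, episodes against $\pi$ and $\pi'$ can be made identical until the opponent's actions first differ. They then differ with probability at most

$$\sum_o\omega^{\beta,\pi}(o)\,\mathrm{TV}\big(\pi(\cdot\mid o),\pi'(\cdot\mid o)\big).\tag{4}$$

**Lemma B.4.** *Every library $\pi_1,\dots,\pi_J$ with $\kappa(\pi_j)\le\kappa$ has a prior under which PSOM has regret at most $2\sqrt{8\kappa HT\log J}$ against each member.*

*Proof.* We first bound the Bayesian regret under any prior. Condition on the past, and let $i,j,k$ be independent posterior draws. Let $\beta_j^*$ be a best response to $\pi_j$. Write $\omega_{ji}$ and $P_{ji}$ for the occupancy and trajectory law of $(\beta_j^*,\pi_i)$, and put $D_{ji}(o)=\mathrm{TV}(\pi_j(\cdot\mid o),\pi_i(\cdot\mid o))$.

Since $i$ and $j$ have the same law, (4) bounds the expected regret of the episode by

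$$\varrho=\mathbb E\big[V(\beta_j^*,\pi_j)-V(\beta_j^*,\pi_i)\big]\le\mathbb E\sum_o\omega_{ji}(o)D_{ji}(o).$$

For each $i$, we have $\sum_o\mathbb E_j[\omega_{ji}(o)^2]/\mathbb E_k[\omega_{ki}(o)]\le\kappa$, with $0/0=0$. Cauchy–Schwarz gives

$$\varrho^2\le\kappa\,\mathbb E\sum_o\omega_{ki}(o)D_{ji}(o)^2.$$

Restrict the sum to the observations of one step. Since $\mathrm{TV}(v,v')\le\|\sqrt v-\sqrt{v'}\|_2$, this part is at most

$$\big\|\sqrt{\omega_{ki}\pi_i}-\sqrt{\omega_{ki}\pi_j}\big\|_2^2\le4\big\|\sqrt{P_{ki}}-\sqrt{P_{kj}}\big\|_2^2 .$$

Here we inserted $\sqrt{\omega_{kj}\pi_j}$ and applied Hellinger data processing to both differences. With $\bar P_k=\mathbb E_iP_{ki}$,

$$\mathbb E_{i,j}\big\|\sqrt{P_{ki}}-\sqrt{P_{kj}}\big\|_2^2\le2\,\mathbb E_i\big\|\sqrt{P_{ki}}-\sqrt{\bar P_k}\big\|_2^2\le2\,\mathbb E_i\,\mathrm{KL}(P_{ki}\|\bar P_k).$$

Thus $\varrho^2$ is at most $8\kappa H$ times the episode's information gain about the opponent. The expected gains sum to at most $\log J$. The Bayesian regret is therefore at most $B=\sqrt{8\kappa HT\log J}$.

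For a distribution $q$ on $[J]$, let $F_j(q)\ge0$ be the regret against $\pi_j$ when the prior is $\frac12(q+\mathrm{Unif})$. Each $F_j$ is continuous, because this prior has full support. The Bayesian bound gives $\sum_jq_jF_j(q)\le2B$.

By Kakutani's theorem, some $q$ is supported on $\arg\max_jF_j(q)$. For this $q$, we have $\max_jF_j(q)\le2B$. $\square$

**Completing the proof.** We may assume $K_r\le T$, since otherwise the bound is trivial. In particular, $K\le T^r$.

The minimum-distance estimate has $\ell_1$ error at most three times the best error in the class, plus four times the largest empirical deviation over a fixed collection of at most $|\mathcal M|^2$ sets (Devroye & Lugosi, 2001, Theorem 6.3). Hoeffding's inequality therefore gives $\|Q_{\widehat\mu}-Q_\mu\|_1\le4\gamma$ with probability at least $1-1/T$.

By Lemma B.2 and Markov's inequality, a fresh pair $(\beta,\pi)$ is then eligible in step 2 of Section 3.3 with probability at least $1-1/T$. The two failure events together contribute at most $2$ to the regret.

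For large $C_0$, Lemma B.3 applies with $\delta=1/(cHT^2)$ and $\gamma'=5KT\sqrt\gamma$. The library size thus satisfies $\log J\le9C_1K_r\log^2(cHT)$.

By maximality, an eligible pair has trajectory law within $\delta$ of that of some library pair $(\beta_j,\pi_j)$. Comparing the marginals of $o$ and of $(o,a)$ at one step gives

$$\sum_{o\text{ at that step}}\omega^{\beta,\pi}(o)\,\mathrm{TV}\big(\pi(\cdot\mid o),\pi_j(\cdot\mid o)\big)\le\delta .$$

By coverage, (4) is at most $cH\delta=T^{-2}$ for every agent policy. Complete runs against $\pi$ and $\pi_j$ can therefore be coupled to agree with probability at least $1-1/T$, and the two optimal values differ by at most $T^{-2}$. The regrets differ by at most $2$. Lemma B.4 completes the proof. $\square$

### B.3 Proofs of Theorems 4.1 and 4.2

**Lemma B.5.** *In $G_d$, if $\sigma$ is uniform and independent of the offline information, every learner has expected regret at least $\Delta T/3=\sqrt{dT}/12$.*

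*Proof.* Flipping $\sigma_i$ changes the law of any deployment history by KL divergence at most

$$\frac Td\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3T\Delta^2}d=\frac3{16}.$$

By Pinsker's inequality, the total variation distance is below $1/3$. Averaging over $\sigma$, the learner chooses the wrong sign with probability at least $1/3$ in each episode. Each wrong choice costs $\Delta$. $\square$

Let $d$ be the largest power of two not exceeding $\min\{T,(K/2)^{1/r}\}$. Then $d\ge\frac14\min\{T,K^{1/r}\}$. Identify $[d]$ with $\mathbb F_d$ and draw

$$w_i=(-1)^{b+\mathrm{Tr}(\sum_{j=1}^r\alpha_ji^{2j-1})},$$

where $b\in\mathbb F_2$ and $\alpha_j\in\mathbb F_d$ are independent and uniform. If $d=1$, use a uniform sign.

These signs are uniform and $(2r+1)$-wise independent. Indeed, $\mathbb E\prod_{i\in I}w_i\ne0$ requires $|I|$ to be even and $\sum_{i\in I}i^{2j-1}=0$ for every $j\le r$. Squaring shows that all power sums of orders $0,\dots,2r$ then vanish. The Vandermonde determinant excludes this when $1\le|I|\le2r+1$.

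For $u\in\{\pm1\}^d$, let $\mu_u$ draw the opponent $\pi_\sigma$ with $\sigma_i=u_iw_i$. It has at most $2d^r\le K$ opponents, each of mass at least $1/K$. We average over uniform $u$, which makes the test vector $\sigma$ uniform.

**Proof of Theorem 4.1.** A match involves at most $m\le2r+1$ coordinates of $\sigma$. Its law, including the best-response actions, therefore does not depend on $u$. Lemma B.5 gives the bound. $\square$

**Proof of Theorem 4.2.** The logged agent's moves carry no information, and it loses $\Delta/2$ per episode. Relative to the uniform distribution, the opponent records $(i_t,a_t)_{t\le m}$ have density

$$\sum_{S\subseteq[m]}\Delta^{|S|}\Big(\prod_{t\in S}a_t\Big)\,\mathbb E\prod_{t\in S}\sigma_{i_t}.$$

Compare $\mu_u$ with the uniform population on $\{\pm1\}^d$. Their expectations agree when $|S|\le2r+1$ and differ by at most $1$ otherwise.

The hypothesis on $N\ge1$ gives $m\Delta^2\le1/16$. By orthogonality, the squared $L_2$ distance between the densities is at most $\sum_{k\ge2r+2}(m\Delta^2)^k\le2(m\Delta^2)^{2r+2}$. The laws of all $N$ matches therefore differ in total variation by at most

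$$N(m\Delta^2)^{r+1}\le16^{-(r+1)}\le1/256.$$

Regret conditional on the logs and $\sigma$ lies in $[0,\Delta T]$. Lemma B.5 now gives regret at least $(\frac13-\frac1{256})\Delta T\ge\sqrt{dT}/16$. $\square$

### B.4 Proof of Theorem 4.3

Below, $P$ denotes the law of one recorded episode.

**Lemma B.6.** *Suppose $P_\sigma=\mathbb E_{z\sim\lambda_\sigma}P_z$ for each $\sigma$. For each $n\le m$, suppose there is a probability measure $\Lambda_n$ with $\lambda_\sigma^{\otimes n}\le2^n\Lambda_n$ for all $\sigma$. Suppose also that, on its support, $\bar P_z=\frac1n\sum_jP_{z_j}$ is the record law of some pair. Then there are populations $\mu_\sigma$ with a common match law, such that $\mu_\sigma$ gives mass at least $9^{-m}$ to the pair $\sigma$.*

*Proof.* Inclusion–exclusion gives

$$\sum_{S\subseteq[m]}(-1)^{m-|S|}\Big(\sum_{j\in S}v_j\Big)^{\otimes m}=\sum_{\text{permutations }\psi}v_{\psi(1)}\otimes\dots\otimes v_{\psi(m)}.$$

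Take $v_j=P_{z_j}$ with independent $z_j\sim\lambda_\sigma$. Taking expectations yields

$$P_\sigma^{\otimes m}=\sum_{n=1}^ma_n\,\mathbb E_{\lambda_\sigma^{\otimes n}}\bar P_z^{\otimes m},\qquad a_n=(-1)^{m-n}\binom mn\frac{n^m}{m!}.\tag{5}$$

Comparing total masses shows that $\sum_na_n=1$. Put $\Gamma=\sum_n2^n|a_n|\le(3e)^m\le9^m$. Identifying each tuple with its averaged pair, define

$$\mu_\sigma=\frac1\Gamma\Big(\delta_\sigma+\sum_{n=1}^m\big(2^n|a_n|\Lambda_n-a_n\lambda_\sigma^{\otimes n}\big)\Big).$$

Every summand is a nonnegative measure, and the total mass is $1$. By (5), all terms that depend on $\sigma$ cancel in the match law. $\square$

**Part 1.** The opponent chooses $(i,y)\in[2T]\times\{\pm1\}$. The agent then sees $i$ and earns $1$ for guessing $y$. Opponent $\sigma$ chooses $i$ uniformly and sets $y=\sigma_i$.

For $z=(i,y)$, let $P_z$ be the point mass on that choice followed by a correct guess. Let $\lambda_\sigma$ be uniform on the pairs $(i,\sigma_i)$, and put $\Lambda_n=\mathbb E_{\sigma'}\lambda_{\sigma'}^{\otimes n}$ for uniform $\sigma'$.

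A tuple involves at most $n$ coordinates, so $\lambda_\sigma^{\otimes n}\le2^n\Lambda_n$. Tuples in the support never assign two signs to one coordinate. Their averages are therefore realized with deterministic best responses, and Lemma B.6 applies.

For uniform $\sigma$, the match law reveals nothing about $\sigma$. Each deployment episode presents a new coordinate with probability at least $1/2$, and the agent then errs with probability $1/2$. The regret is at least $T/4$.

**Part 2.** Use $G_d$ with $d=\lfloor T^{1/3}\rfloor$. Let $z\in\{\pm1\}^d$ be a deterministic opponent, and let $\lambda_\sigma$ have independent coordinates with means $\Delta\sigma_i$. Its density relative to the uniform measure is at most $(1+\Delta)^d\le e^{1/4}<2$.

Take $\Lambda_n$ uniform. Averages of deterministic opponents are randomized opponents, so Lemma B.6 applies. Lemma B.5 gives regret at least $\sqrt{dT}/12\ge T^{2/3}/17$. $\square$

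## C Limitations and Future Work

1. Our procedures use memory outside the model and enumerate $\exp(\widetilde O(K_r))$ experts or opponents. We do not give efficient implementations or analyze TAO's sliding deployment window.
2. Theorem 3.1 has a factor $\sqrt{A^H}$. It bounds external regret, so it does not account for how the opponent would have reacted to different earlier play.
3. Our lower bounds establish the dependence on $K$, $m$ and $T$. The optimal joint dependence on $A$, $H$ and $\kappa$ remains open.
4. Theorem 4.2 shows that near-optimal replays can require $T^{\Omega(r)}$ matches. The optimal number of matches with exact best-response labels remains open.
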